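# Continuum Limits of Discrete Splines in Wasserstein Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justiniano, Rumpf and Erbar define time discrete splines of probability measures by penalizing the distance of each measure from the barycenter of its neighbours. They prove Mosco convergence for Gaussians with diagonal covariance. This paper determines the limit without that restriction. Among all Gaussians, the limit is an explicit relaxation of the Riemannian spline energy, in which covariances may become singular. On the whole space $\mathcal P_2(\mathbb R^d)$, $d\ge2$, and for arbitrary key frames, the limit is the mean squared acceleration of a stochastic process whose mean velocity is tangent at each key frame and which splits no atom of an interior key frame. In both cases minimizers converge, with or without regularization. As an application, discrete splines through Gaussian key frames are shown to be non-Gaussian in general.

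## 1 Introduction

This paper studies the time discrete Wasserstein splines of Justiniano, Rumpf and Erbar [9] as the time step $1/K$ tends to zero. These splines are tuples of probability measures that pass through given key frames and minimize
$$4K^3\sum_{k=1}^{K-1}\mathcal W^2\big(\mu_k,\mathrm{Bar}(\mu_{k-1},\mu_{k+1})\big)+\delta K\sum_{k=0}^{K-1}\mathcal W^2(\mu_k,\mu_{k+1}).\tag{1.1}$$

For Dirac masses, the first sum is a finite difference version of $\int|\ddot x|^2\,dt$, whose minimizers are cubic splines. Noakes et al. [12] carried this functional over to Riemannian manifolds. Heeren et al. [8] discretized it with geodesic midpoints and proved Γ-convergence for a class of uniformly coercive metrics on a whole Hilbert space. In Wasserstein space, minimizers of the squared covariant acceleration are called E-splines. Benamou et al. [4] and Chen et al. [6] proposed P-splines, which minimize the mean squared acceleration of a process with prescribed marginals. Chewi et al. [7] showed that the two notions differ. Recently, Banerjee et al. [3] used a surrogate of the E-spline energy for trajectory inference.

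The main theorem of [9] states that, for $\delta>0$, the energy (1.1) converges to the regularized E-spline energy on Gaussians with diagonal covariance. That class is flat. For other Gaussians, [9] studies consistency along $C^3$ curves, and for general measures it proves existence of discrete minimizers. We know of no convergence result for (1.1) beyond the flat case. We prove two, both for every $\delta\ge0$ and both including convergence of minimizers.

- **Theorem 5.1** covers all Gaussian tuples through non-degenerate Gaussian key frames, in every dimension. The limit equals the E-spline energy on non-degenerate curves, and it is identified on curves that reach singular covariances.
- **Theorem 6.5** covers all tuples in $\mathcal P_2(\mathbb R^d)$, $d\ge2$, with no assumption on the key frames. The limit is the P-spline energy with two additional constraints on the velocities at the key frames.

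We work with natural boundary conditions, the case on which [9] concentrates. Hermite and periodic conditions are not treated.

Several tools are borrowed. The lower bounds combine the curvature inequality [1, Theorem 7.3.2] with the gluing of consecutive optimal plans used by Lisini [11] and in [7]. Gaussian curves are lifted along the submersion $A\mapsto AA^T$, see Takatsu [15], and Lemma 4.3 is a crossing argument familiar from the Maslov index [14]. Lemma 6.2 adapts laminates from the theory of gradient Young measures [10]. The local optimality of finite particle systems has been exploited by Cavagnari et al. [5] and Parker [13]. The main new steps are the closure result of Proposition 4.6 and the collapse of a measure onto particles along exactly optimal couplings in Lemma 6.4.

**Organization.** Section 2 collects facts on couplings and Sobolev curves. Section 3 introduces the discrete energies and lifts tuples to processes. Section 4 analyses Gaussian curves, and Section 5 proves convergence in the Gaussian class. Section 6 treats general measures. Section 7 compares the limits in three examples.

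## 2 Background

### 2.1 Optimal couplings

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. A pair $(F,G)$ is *optimal* if $\|F-G\|$ equals the Wasserstein distance $\mathcal W$ of the two laws. The tangent space $T_\mu$ is the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(\mu;\mathbb R^d)$. We use the following facts from [1].

- **(O1)** The barycenters $\mathrm{Bar}(\mu,\nu)$ are the laws of $(F+G)/2$ for optimal pairs with $F\sim\mu$, $G\sim\nu$ (Theorem 7.2.2).
- **(O2)** If $(F,G)$ is optimal and $F\sim\mu$, then $\mathbb E[G-F\mid F=\cdot\,]\in T_\mu$ (Theorem 12.4.4).
- **(O3)** Under narrow convergence with bounded second moments, $\mathcal W$ is lower semicontinuous and limits of optimal plans are optimal (Proposition 7.1.3).

We also use Brenier's theorem. In particular, the optimal maps between non-degenerate Gaussians are the affine maps with symmetric positive definite linear part.

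To test optimality, regard all variables as functions of one random element $\xi$ of a Polish space. Let $\tilde\xi$ be a copy of $\xi$, coupled to it in an arbitrary way, and put $\tilde F=F(\tilde\xi)$. Define the bilinear form
$$B(F,G)=\mathbb E\langle F,G-\tilde G\rangle=\mathbb E\langle\tilde F-F,\tilde G\rangle .$$
Then
$$2B(F,G)=\|F-\tilde G\|^2-\|F-G\|^2,\qquad B(F,G)+B(G,F)=\mathbb E\langle F-\tilde F,G-\tilde G\rangle.\tag{2.1}$$
By disintegration, every coupling of the laws of $F$ and $G$ has the form $(F,\tilde G)$. Hence *$(F,G)$ is optimal if and only if $B(F,G)\ge0$ for every choice of $\tilde\xi$*. In that case also $B(G,F)\ge0$.

A function $\phi$ is $L$-semiconvex if $\phi+\frac L2|\cdot|^2$ is convex. If $\phi$ has at most quadratic growth and $U\in\partial\phi(Y)$, taking expectations in the subgradient inequality gives
$$B(U,Y),\ B(Y,U)\ \ge\ -\tfrac L2\|Y-\tilde Y\|^2.\tag{2.2}$$
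If $g=\nabla\phi$ is $L$-Lipschitz, this applies to $\pm\phi$, and it follows that
$$B\big(Y+sg(Y),Y+s'g(Y)\big)\ge\tfrac14\|Y-\tilde Y\|^2\qquad\text{for }L|s|,\,L|s'|\le\tfrac18.\tag{2.3}$$

### 2.2 Sobolev curves

For a vector or matrix valued curve $x\in H^2(0,1)$ let
$$J^\delta[x]=\int_0^1|\ddot x|^2+\delta|\dot x|^2\,dt .$$
Put $h=1/K$ and $\Delta^2x_k=x_{k+1}-2x_k+x_{k-1}$. For samples $x_k=x(kh)$ we have $\Delta^2x_k=h\int\omega_k\ddot x$, where $\omega_k$ is the hat function at $kh$. The Cauchy–Schwarz inequality gives
$$K^3|\Delta^2x_k|^2\le\int\omega_k|\ddot x|^2,\qquad K|x_{k+1}-x_k|^2\le\int_{kh}^{(k+1)h}|\dot x|^2.\tag{2.4}$$

Conversely, as in [8, 9], a tuple $(x_k)$ defines a curve $\eta=\eta(x_0,\dots,x_K)$. It starts at $x_0$. Its derivative equals $K(x_{k+1}-x_k)$ at $(k+\frac12)h$, is affine between these times, and is constant on the two outer half intervals. Then $\eta(kh)=x_k+\frac18\Delta^2x_k$ for $0<k<K$, and $\eta(1)=x_K$. Moreover,
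$$\int|\ddot\eta|^2=K^3\sum|\Delta^2x_k|^2,\qquad\int|\dot\eta|^2\le K\sum|x_{k+1}-x_k|^2,\qquad|\eta(t)-x_{\lfloor Kt\rfloor}|\le2h\sup|\dot\eta|.\tag{2.5}$$

Finally, suppose $x=\dot x=0$ on a compact set $E$. Let $E_r$ be its $r$-neighbourhood. Take cutoffs $0\le\chi_\varepsilon\le1$ that equal $1$ on $E_{3\varepsilon}$, are supported in $E_{4\varepsilon}$, and satisfy $|\chi_\varepsilon^{(j)}|\le C\varepsilon^{-j}$. Poincaré's inequality on the components of $E_{4\varepsilon}\setminus E$ yields
$$\|\chi_\varepsilon x\|_{H^2}\le C\|\ddot x\|_{L^2(E_{4\varepsilon}\setminus E)}\to0\qquad(\varepsilon\to0).\tag{2.6}$$

## 3 Discrete splines in Wasserstein spaces

Fix $\delta\ge0$, $I\ge2$, rational times $0\le\bar t_1<\dots<\bar t_I\le1$ and key frames $\bar\mu_i\in\mathcal P_2(\mathbb R^d)$. The number $K$ runs through integers with all $K\bar t_i\in\mathbb N_0$. A *tuple* of measures $\mu^K=(\mu_0,\dots,\mu_K)$ always satisfies $\mu_{K\bar t_i}=\bar\mu_i$. We identify it with the curve $\mu^K_t=\mu_{\lfloor Kt\rfloor}$.

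**Definition 3.1** (Discrete energies [9]). Let
$$\mathbf E^K=K\sum_{k=0}^{K-1}\mathcal W^2(\mu_k,\mu_{k+1}),\qquad\mathbf F^K=4K^3\sum_{k=1}^{K-1}\ \inf_{\nu\in\mathrm{Bar}(\mu_{k-1},\mu_{k+1})}\mathcal W^2(\mu_k,\nu).$$
The energy $\mathbf F_G^K$ uses generalized barycenters instead. These are the laws of $(X_{k-1}+X_{k+1})/2$, where $X_j\sim\mu_j$ and both pairs $(X_k,X_{k\pm1})$ are optimal. Set $\mathbf F^{\delta,K}=\mathbf F^K+\delta\mathbf E^K$ and $\mathbf F_G^{\delta,K}=\mathbf F_G^K+\delta\mathbf E^K$.

In the following form of Mosco convergence, narrow convergence is the weak notion and uniform convergence in $\mathcal W$ is the strong one. Compactness and convergence of minimizers are included.

**Definition 3.2.** Discrete energies *converge to $\mathcal G$ on a class of measures* if the following holds for tuples in that class.

- **(M1)** Every sequence of bounded energy has a subsequence that converges narrowly at every $t$. If $\mu^K_t\to\mu_t$ narrowly for all $t$, then $\mathcal G(\mu)$ is at most the lower limit of the energies.
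- **(M2)** If $\mathcal G(\mu)<\infty$, there are tuples with $\sup_t\mathcal W(\mu_t^K,\mu_t)\to0$ whose energies tend to $\mathcal G(\mu)$.
- **(M3)** The discrete infima tend to $\min\mathcal G<\infty$. Every sequence whose energies tend to this value has a subsequence that converges uniformly in $\mathcal W$ to a minimizer of $\mathcal G$.

Given a tuple, let $X_0,\dots,X_K$ be a Markov chain with $X_k\sim\mu_k$ whose consecutive pairs are optimal. We call $X^K=\eta(X_0,\dots,X_K)$ a *lift* and put $\mathbf L^K=K^3\sum\|\Delta^2X_k\|^2$. We also need
$$\mathbf D^K=K^3\sum_{k=1}^{K-1}\Big(2\mathcal W^2(\mu_{k-1},\mu_k)+2\mathcal W^2(\mu_k,\mu_{k+1})-\mathcal W^2(\mu_{k-1},\mu_{k+1})\Big),$$
which is continuous with respect to $\mathcal W$. Its summands appear in [9] in an expansion for planar Gaussians.

**Lemma 3.3** (Lifting). *We have $\mathbf L^K\le\mathbf D^K\le\mathbf F^K$, and $\mathbf L^K=\mathbf F_G^K$ if all $\mu_k$ are absolutely continuous. Furthermore,*
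$$\mathbb EJ^\delta[X^K]\le\mathbf L^K+\delta\mathbf E^K,\qquad\mathbb E\|X^K\|_{H^2}^2\le C(1+\mathbf L^K).$$

*Proof.* Any variables $Y_j\sim\mu_j$ satisfy
$$\|\Delta^2Y_k\|^2=2\|Y_k-Y_{k-1}\|^2+2\|Y_{k+1}-Y_k\|^2-\|Y_{k+1}-Y_{k-1}\|^2 .$$
For $Y=X$ the first two pairs on the right are optimal, so $\mathbf L^K\le\mathbf D^K$. Given a barycenter $\nu$, choose an optimal pair $(Y_{k-1},Y_{k+1})$ whose midpoint has law $\nu$, and couple $Y_k$ optimally to that midpoint. The left side is then $4\mathcal W^2(\mu_k,\nu)$ and the third pair is optimal, so $\mathbf D^K\le\mathbf F^K$.

The pair $(X_k,\frac12(X_{k-1}+X_{k+1}))$ is optimal by bilinearity of $B$. If $\mu_k$ is absolutely continuous, the generalized barycenter is unique. This gives $\mathbf L^K=\mathbf F_G^K$. The last two bounds follow from (2.5), the formula for $\eta(kh)$, and the fact that
$$\Big(|x(\bar t_1)|^2+|x(\bar t_2)|^2+\int|\ddot x|^2\Big)^{1/2}\tag{3.1}$$
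is an equivalent norm on $H^2$. ∎

In [9], existence of discrete splines is shown for $\delta>0$. The lemma removes that assumption.

**Corollary 3.4.** *For every $\delta\ge0$, the energy $\mathbf F^{\delta,K}$ attains its minimum on each narrowly closed class containing the key frames.*

*Proof.* By Lemma 3.3 and (2.5), a minimizing sequence has bounded second moments. Extract narrow limits of the measures and of the plans defining almost optimal barycenters, and apply (O1) and (O3). ∎

## 4 Gaussian E-splines

### 4.1 The case of non-degenerate covariances

Call $\mu_t=\mathcal N(m_t,\Sigma_t)$ *regular* if $m,\Sigma\in H^2$ and $\Sigma_t$ is positive definite for all $t\in[0,1]$. Its tangent velocity is $v_t(x)=\dot m_t+S_t(x-m_t)$, where $S\in H^1$ is the symmetric solution of $S\Sigma+\Sigma S=\dot\Sigma$. The regularized E-spline energy is
$$\mathcal F^\delta(\mu)=\int_0^1\!\!\int\big|\dot v_t+\tfrac12\nabla|v_t|^2\big|^2+\delta|v_t|^2\,d\mu_t\,dt .$$

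A curve $A\in H^2([a,c];\mathbb R^{d\times d})$ is *horizontal* if $A^T\dot A$ is symmetric. Let $\mathcal R_d$ be the set of horizontal curves with $\det A>0$ everywhere. The solution of $\dot A=SA$, $A_0=\Sigma_0^{1/2}$, lies in $\mathcal R_d$ and satisfies $AA^T=\Sigma$. Conversely, if $A\in\mathcal R_d$ and $AA^T=\Sigma$, then $\dot AA^{-1}$ is symmetric and therefore equals $S$. Since $\dot v+\frac12\nabla|v|^2=\ddot m+(\dot S+S^2)(x-m)$ and $\ddot A=(\dot S+S^2)A$, every such $A$ satisfies
$$\mathcal F^\delta(\mu)=J^\delta[m]+J^\delta[A].\tag{4.1}$$

**Proposition 4.1** (Consistency). *The samples $(\mu_{kh})_k$ of a regular curve satisfy $\limsup_K\mathbf F^{\delta,K}\le\mathcal F^\delta(\mu)$.*

*Proof.* Let $X_t=m_t+A_tZ$ with $Z$ standard normal. Put $s=(k-1)h$, $t=(k+1)h$ and $M=A_s^TA_t$. By horizontality, $M$ has the same skew part as $\int_s^t(A_s-A_r)^T\dot A_r\,dr$. Since $A_s-A_r=(s-r)\dot A_r+O(h^{3/2})$, this skew part is $O(h^{5/2})$.

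For small $h$, the symmetric part of $M$ is uniformly positive definite. The polar decomposition is smooth on invertible matrices, so $MQ$ is symmetric positive definite for some orthogonal $Q=\mathrm{Id}+O(h^{5/2})$. The same then holds for $A_tQA_s^{-1}=A_s^{-T}(MQ)A_s^{-1}$. Thus $(X_s,m_t+A_tQZ)$ is optimal, and the barycenter $\nu$ of $\mu_s$ and $\mu_t$ obeys
$$2\mathcal W(\mu_{kh},\nu)\le\|X_t-2X_{kh}+X_s\|+Ch^{5/2}.$$
Now use (2.4) and $K^4h^5\to0$. ∎

### 4.2 The case of degenerating covariances

Curves of bounded energy can approach singular matrices. We therefore need the closure of $\mathcal R_d$.

**Definition 4.2.** The set $\mathcal A_d$ consists of the horizontal curves on $[a,c]$ with $\det A\ge0$ such that, for all $t\in(a,c)$,
$$\det A_t=0\quad\Longrightarrow\quad\ker A_t\cap\ker\dot A_t\ne\{0\}.\tag{4.2}$$

Both $\mathcal R_d$ and $\mathcal A_d$ are invariant under constant rotations on the left, constant matrices of positive determinant on the right, and smooth positive scalar factors.

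**Lemma 4.3** (Necessity). *Let $A\in H^2$. Suppose $(A,\dot A)$ is a uniform limit of continuous curves $(A^n,V^n)$ with $\det A^n>0$ and $(A^n)^TV^n$ symmetric. Then $A\in\mathcal A_d$.*

*Proof.* Only (4.2) needs proof. Suppose it fails at an interior time, which we shift to $0$. Then
$$(A_0+i\dot A_0)^*(A_0+i\dot A_0)=A_0^TA_0+\dot A_0^T\dot A_0$$
is positive definite. So the polynomial $\det(A_0+\ell\dot A_0)$ is nonzero at some $\ell>0$. For large $n$, the symmetric matrices $(A^n_t+\ell V^n_t)^TA^n_t$ are invertible on a fixed interval around $0$. Their signature is therefore constant there.

Their limit $G_t=(A_t+\ell\dot A_t)^TA_t$ has $\ker G_0=\ker A_0\neq\{0\}$. For $w,w'$ in this kernel,
$$G_tw=O(t),\qquad\langle w',G_tw\rangle=\ell t\langle\dot A_0w',\dot A_0w\rangle+o(t).$$
The matrix $\dot A_0$ is injective on $\ker A_0$. Hence, for small $t\ne0$, the Schur complement of the invertible block of $G_t$ on $(\ker A_0)^\perp$ is definite, with the sign of $t$. So $G_t$ and $G_{-t}$ are invertible with different signatures, a contradiction. ∎

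The converse is proved by induction on $d$. Let $d\ge2$ and suppose that the first column $b$ of $A\in H^2$ never vanishes. Choose $N(a)$ with $(b/|b|,N)\in SO(d)$ at time $a$, and solve
$$\dot N=-|b|^{-2}\,b\,\dot b^TN .$$
Then $N\in H^2$, $(b/|b|,N)$ stays in $SO(d)$, and $N^T\dot N=0$. We can write uniquely
$$A=(b,\ bf+N\hat A)$$
with a row vector $f$ and a square matrix $\hat A$ of size $d-1$.

**Lemma 4.4** (Reduction). *The curve $A$ lies in $\mathcal R_d$ (respectively $\mathcal A_d$) if and only if $\hat A$ lies in $\mathcal R_{d-1}$ (respectively $\mathcal A_{d-1}$) and*
$$\dot f=2|b|^{-2}\,\dot b^TN\hat A.\tag{4.3}$$

*Proof.* Put $R=bf+N\hat A$ and $p=\dot b^TN\hat A$. Horizontality means that $b^T\dot R=\dot b^TR$ and that $R^T\dot R$ is symmetric. The first condition reads $|b|^2\dot f-p=p$, which is (4.3). Given (4.3),
$$\dot R=\dot bf+|b|^{-2}bp+N\dot{\hat A},\qquad R^T\dot R=(b^T\dot b)f^Tf+f^Tp+p^Tf+\hat A^T\dot{\hat A}.$$
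So the second condition says that $\hat A$ is horizontal. Next, $\det A=|b|\det\hat A$. Finally, $w=(w_1,w')$ lies in $\ker A$ exactly when $\hat Aw'=0$ and $w_1=-fw'$. In that case $\dot Aw=N\dot{\hat A}w'$. ∎

Since $H^1$ and $H^2$ are algebras, the passage between $(A,N(a))$ and $(b,N(a),f(a),\hat A)$ is $H^2$-continuous in both directions.

**Lemma 4.5** (Patching). *Let $A_n',A_n''\in\mathcal R_d$ converge in $H^2(a,c)$ to the same curve $A$. For large $n$ there are $A_n\in\mathcal R_d$ with $A_n\to A$ in $H^2$, and constant matrices $M_n\to\mathrm{Id}$, such that $A_n=A_n'$ near $a$ and $A_n=A_n''M_n$ near $c$.*

*Proof.* It suffices to do this on a subinterval, and then extend by $A_n'$ and $A_n''M_n$. For $d=1$, interpolate with a cutoff. Let $d\ge2$.

Suppose first that $A\equiv0$. There is $\Gamma_n\in\mathcal R_d$ that equals $A_n'$ on the first third of $[a,c]$ and $A_n''$ on the last third. To construct it, use horizontal arcs $(\mathrm{Id}+\rho(t)S)A_*$, where $S$ is symmetric, $S$ and $A_*$ are constant, and $\mathrm{Id}+\rho S$ is positive definite. Two such arcs with small $\rho$ bring the two pieces to rest. Finitely many more join the resting points, because every real matrix of positive determinant is a finite product of symmetric positive definite matrices [2]. Now fix a cutoff $\chi$ that equals $1$ near $a$ and $c$ and vanishes on the middle third. Take $A_n=(\chi+\varepsilon_n(1-\chi))\Gamma_n$, with $\varepsilon_n\downarrow0$ fast enough.

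If $A\not\equiv0$, pass to a subinterval and rotate on the right so that the first column never vanishes. Reduce $A_n'$ and $A_n''$, using initial frames with a common limit. Let $b_n$ interpolate from $b_n'$ to $b_n''$ with a fixed cutoff, and let $N_n$ be its frame with $N_n(a)=N_n'(a)$. Near $c$, the frames $N_n$ and $N_n''$ solve the same equation. Hence $N_n=N_n''O_n$ there, with constant rotations $O_n\to\mathrm{Id}$.

The induction hypothesis, applied to $\hat A_n'$ and $O_n^T\hat A_n''$, gives $\hat A_n$ and $\hat M_n$. Define $f_n$ by (4.3) with $f_n(a)=f_n'(a)$. Near $c$ we have $N_n\hat A_n=N_n''\hat A_n''\hat M_n$. Therefore $f_n=f_n''\hat M_n+e_n$ there, with constants $e_n\to0$. The claim holds with
$$A_n=(b_n,\ b_nf_n+N_n\hat A_n),\qquad M_n=\begin{pmatrix}1&e_n\\0&\hat M_n\end{pmatrix}.\qquad∎$$

**Proposition 4.6** (Closure). *The closure of $\mathcal R_d$ in $H^2$ is $\mathcal A_d$.*

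*Proof.* Lemma 4.3 gives one inclusion. Call a curve *approximable* on an interval if it is an $H^2$ limit of curves in $\mathcal R_d$ there. This property passes to $H^2$ limits. It is also local: apply Lemma 4.5 successively on the overlaps of a finite cover. By affine rescaling of time, it suffices to show that each $A\in\mathcal A_d$ is approximable on compact subintervals of $(a,c)$. For $d=1$, use $A+\varepsilon$. Let $d\ge2$ and assume the claim for $d-1$.

*Step 1: times with $A_t\ne0$.* After a rotation on the right, the first column is nonzero near $t$. Lemma 4.4 and the induction hypothesis show that $A$ is approximable near $t$.

*Step 2: times with $A_t=0$ and $V=\dot A_t\ne0$.* Shift this time to $0$ and work on an interval containing no other zero of $A$. By (4.2), $V$ is singular. Choose unit vectors $w\in\ker V$, $y\perp\operatorname{ran}V$ and $z\perp w$. The curve $tV+\varepsilon yz^T$ is horizontal, annihilates $w$, and never vanishes. It is thus approximable by Step 1, and so is its limit $tV$.

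We now make $A$ linear near $0$. Write $A(t)=tW(t)$. Then $\dot W(t)=\int_0^1r\ddot A(rt)\,dr$ belongs to $L^2$ and is $O(|t|^{-1/2})$. Also $t\ddot W=\ddot A-2\dot W\in L^2$. Fix an odd $C^2$ function $\varrho$ with the following properties:

- $\varrho=0$ on $[0,1]$, and $\varrho(s)=(s-1)^3$ for $s$ slightly above $1$;
- $\dot\varrho>0$ on $(1,\infty)$, and $\varrho(s)=s$ for $s\ge2$.

Put $\rho(t)=\varepsilon\varrho(t/\varepsilon)$ and $A^\varepsilon(t)=tW(\rho(t))$. This curve equals $tV$ for $|t|\le\varepsilon$ and $A$ for $|t|\ge2\varepsilon$. It is $C^1$ at $\pm\varepsilon$, because $\dot\rho=O(|\rho|^{2/3})$ there. In between,
$$\ddot A^\varepsilon=(2\dot\rho+t\ddot\rho)\,\dot W(\rho)+t\dot\rho^2\,\ddot W(\rho).$$
On $(1,2]$ we have $\ddot\varrho^2\le C\dot\varrho$ and $\dot\varrho^3\le C\varrho^2$. Hence $|2\dot\rho+t\ddot\rho|^2\le C\dot\rho$ and $t^2\dot\rho^4\le C\rho^2\dot\rho$. Substituting $r=\rho(t)$ gives
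$$\int_{-2\varepsilon}^{2\varepsilon}|\ddot A^\varepsilon|^2\,dt\le C\int_{-2\varepsilon}^{2\varepsilon}|\dot W(r)|^2+|r\ddot W(r)|^2\,dr\to0 .$$
So $A^\varepsilon\to A$ in $H^2$. For $|t|>\varepsilon$, the curve $A^\varepsilon$ is a positive multiple of a reparametrization of $A$. Therefore $A^\varepsilon\in\mathcal A_d$. It is approximable near $0$ by the first paragraph, and elsewhere by Step 1. Hence $A$ is approximable near $0$.

*Step 3: the remaining times.* Let $E=\{A=\dot A=0\}$ and $\chi=1-\chi_\varepsilon$, as in (2.6). It suffices to show that $\chi A$ is approximable. Near a point of $E$ it vanishes and is the limit of $\mathrm{Id}/n$. Near any other point we have $A=\lim A_n$ with $A_n\in\mathcal R_d$, and then $\chi A=\lim(\chi+1/n)A_n$. ∎

## 5 Convergence of discrete Gaussian splines

For a curve $\mu$ through the key frames, set
$$\mathcal H^\delta(\mu)=\inf\big\{J^\delta[m]+J^\delta[A]\ :\ m\in H^2,\ A\in\mathcal A_d,\ \mu_t=\mathcal N(m_t,A_tA_t^T)\text{ for all }t\in[0,1]\big\}.$$
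For all other curves set $\mathcal H^\delta=\infty$. By (4.1), $\mathcal H^\delta=\mathcal F^\delta$ on regular curves through the key frames.

**Theorem 5.1** (Convergence among Gaussians). *Let $d\ge1$ and $\delta\ge0$, and let the key frames be non-degenerate Gaussians. In the sense of Definition 3.2:*

1. *both $\mathbf F^{\delta,K}$ and $\mathbf F_G^{\delta,K}$ converge to $\mathcal H^\delta$ on the non-degenerate Gaussians;*
2. *$\mathbf F^{\delta,K}$ converges to $\mathcal H^\delta$ on all Gaussians, degenerate ones included.*

*Proof.* **(M1).** Consider non-degenerate tuples $\mu_k=\mathcal N(m_k,\Sigma_k)$ of bounded energy. Let $T_k$ be the linear part of the optimal map from $\mu_k$ to $\mu_{k+1}$. Put $A_0=\Sigma_0^{1/2}$ and $A_{k+1}=T_kA_k$. Then $X_k=m_k+A_kZ$ is the chain of Lemma 3.3. Hence $m^K=\eta(m_0,\dots,m_K)$ and $A^K=\eta(A_0,\dots,A_K)$ are bounded in $H^2$, and
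$$J^\delta[m^K]+J^\delta[A^K]\le\mathbf F_G^{\delta,K}\le\mathbf F^{\delta,K}.$$
Along a subsequence realizing the lower limit, they converge to some $(m,A)$, weakly in $H^2$ and strongly in $C^1$. By (2.5), the tuples converge uniformly in $\mathcal W$ to $\mathcal N(m_t,A_tA_t^T)$.

By lower semicontinuity of $J^\delta$, it remains to show $A\in\mathcal A_d$. Let $V_k=K(T_k-\mathrm{Id})A_k$ and $V_K=V_{K-1}$. During $[kh,(k+1)h]$, follow the polygon
$$(A_k,V_k)\to(A_{k+1},V_k)\to(A_{k+1},V_{k+1}).$$
Since each $T_k$ is symmetric positive definite, every point $(A_*,V_*)$ of this path has $\det A_*>0$ and $A_*^TV_*$ symmetric. The paths converge uniformly to $(A,\dot A)$, so Lemma 4.3 applies.

If a tuple has degenerate entries, replace them by non-degenerate ones within distance $h$, increasing $\mathbf D^K+\delta\mathbf E^K$ by at most $h$. By Lemma 3.3, the new value of $\mathbf F_G^{\delta,K}$ exceeds the old value of $\mathbf F^{\delta,K}$ by at most $h$. This reduces to the previous case.

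**(M2).** Let $(m,A)$ be a competitor for $\mathcal H^\delta(\mu)$. Proposition 4.6 gives $A^n\in\mathcal R_d$ with $A^n\to A$ in $H^2$. Choose cutoffs with $\chi_i(\bar t_i)=1$, supported in disjoint closed intervals on which $A$ is invertible. With $\bar\Sigma_i$ the covariance of $\bar\mu_i$, put
$$\Sigma^n=A^n(A^n)^T+\sum_i\chi_i\big(\bar\Sigma_i-A^n_{\bar t_i}(A^n_{\bar t_i})^T\big).$$
For large $n$, the curves $\mathcal N(m,\Sigma^n)$ are regular and pass through the key frames. They converge uniformly to $\mu$. On the chosen intervals, $\Sigma\mapsto S$ is continuous from $H^2$ to $H^1$ at $AA^T$. Elsewhere, $\Sigma^n=A^n(A^n)^T$. So the energies $\mathcal F^\delta$ tend to $J^\delta[m]+J^\delta[A]$. Proposition 4.1, the bound $\mathbf F_G^K\le\mathbf F^K$ and a diagonal argument give the required tuples.

**(M3).** Regular curves through the key frames exist, so $\mathcal H^\delta\not\equiv\infty$. Now (M3) follows from (M1) and (M2), because the convergence found in (M1) is uniform in $\mathcal W$. ∎

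**Remark 5.2.** For diagonal tuples, $A_k$ is the standard deviation matrix, and samples of a diagonal curve are diagonal. Weak $H^2$ convergence together with convergence of the energies gives strong $H^2$ convergence. So the Mosco convergence theorem of [9, Section 5], with natural boundary conditions, is contained in the proof above.

## 6 Convergence of discrete splines of general measures

**Definition 6.1.** A process $X\in L^2(\mathbb P;H^2((0,1);\mathbb R^d))$, on any probability space, is *admissible* if for each $i$:

- **(A1)** $X_{\bar t_i}\sim\bar\mu_i$;
- **(A2)** $\mathbb E[\dot X_{\bar t_i}\mid X_{\bar t_i}=\cdot\,]\in T_{\bar\mu_i}$;
- **(A3)** if $0<\bar t_i<1$ and $a$ is an atom of $\bar\mu_i$, then $\dot X_{\bar t_i}$ is almost surely constant on $\{X_{\bar t_i}=a\}$.

We set
$$\mathcal G^\delta(\mu)=\inf\big\{\mathbb EJ^\delta[X]\ :\ X\text{ admissible},\ X_t\sim\mu_t\text{ for all }t\big\}.$$

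Recovery sequences will be built in three stages. The velocity at each key frame is replaced by an oscillating gradient. The measure then collapses onto finitely many points. These points travel towards the next key frame without meeting.

**Lemma 6.2** (Oscillating gradients). *Let $X\sim\mu$ and $V$ be square integrable, with $b=\mathbb E[V\mid X=\cdot\,]\in T_\mu$. Then the law of $(X,V)$ is a $\mathcal W$-limit of laws of pairs $(Y,U)$ with $Y\sim\mu$ and $U\in\partial\phi(Y)$, where $\phi$ is semiconvex and compactly supported. If $V$ is almost surely constant on $\{X=a\}$ for each atom $a$, one can take $\phi\in C_c^\infty$.*

*Proof.* For $\phi_0\in C_c^\infty$, the shear $(y,u)\mapsto(y,u+\nabla\phi_0(y))$ is Lipschitz and preserves both classes of pairs. Since $b$ is a limit of such gradients, we may assume $b=0$. Let $\mathsf A$ be the set of atoms of $\mu$, and let $\mu_c$ be the restriction of $\mu$ to its complement.

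*Step 1: laminates.* Let $O$ be bounded and open, and let $v_1,\dots,v_{2^n}$ have sum zero. We claim that there are $\psi\in C_c^\infty(O)$ with $\nabla\psi=v_j$ on disjoint open sets of volume arbitrarily close to $2^{-n}|O|$, and with $|\nabla\psi|$ bounded in terms of the $v_j$.

Indeed, the two halves of the list have means $\pm v$. A smoothed and cut off sawtooth of high frequency has gradient $\pm v$ on disjoint open sets $O_\pm$ of nearly half the volume. Apply induction on $n$ in $O_\pm$ to the recentred halves, and add the resulting functions.

Taking $O=(0,1)^d$, we conclude that every centred law in $\mathcal P_2$ is a $\mathcal W$-limit of laws of $\nabla\psi(z)$, with $\psi$ smooth and periodic and $z$ uniform on the torus.

*Step 2: the case $V=0$ on $\{X\in\mathsf A\}$.* Take a grid of cubes $Q$ of side $r$, all of whose dyadic subcubes have $\mu$-null boundary. Let $\nu_Q$ be the centred law of $V$ given $X\in Q\setminus\mathsf A$. The measure
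$$\gamma=\mu|_{\mathsf A}\otimes\delta_0+\sum_Q\mu_c|_Q\otimes\nu_Q$$
is within $r\sqrt d$ of the law of $(X,V)$. With a further small error, assume that $\nu_Q=\delta_0$ outside a finite family of cubes, and that on this family $\nu_Q$ is the law of $\nabla\psi_Q(z)$ from Step 1.

Divide these finitely many cubes into small open dyadic cubes $R$, and let $\psi_R=\psi_Q$ for $R\subset Q$. Choose independent uniform phases $z_R$. For $\lambda>0$ define
$$w(x)=\sum_R1_{R\setminus\mathsf A}(x)\,\nabla\psi_R(\lambda x+z_R),\qquad\phi(x)=\frac1\lambda\sum_R\chi_R(x)\,\psi_R(\lambda x+z_R),$$
where $\chi_R\in C_c^\infty(R)$ approximates $1_{R\setminus\mathsf A}$ in $L^2(\mu)$. Choosing first the $\chi_R$ and then $\lambda$ makes $\|\nabla\phi-w\|_{L^2(\mu)}$ arbitrarily small, uniformly in the phases.

For bounded continuous $F$, the random number $\int F(x,w(x))\,d\mu$ has mean $\int F\,d\gamma$ and variance at most $\|F\|_\infty^2\sum_R\mu_c(R)^2$. The variance tends to zero under refinement, because $\mu_c$ has no atoms. So suitable realizations of $(\mathrm{Id},w)_\#\mu$ converge narrowly to $\gamma$. They converge in $\mathcal W$, since $w$ is uniformly bounded. The corresponding gradients $\nabla\phi$ tend to zero in $L^2(\mu|_{\mathsf A})$.

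*Step 3: the general case.* Up to a small error, $V$ vanishes on all atoms except $a_1,\dots,a_n$, and $|V|\le M$ on these. Let $\phi_j$ be a sequence given by Step 2 for $V1_{\{X\notin\mathsf A\}}$. With $\chi\in C_c^\infty$ equal to $1$ near $0$, set
$$\phi(x)=\phi_j(x)+M\sum_l|x-a_l|\,\chi\big((x-a_l)/r\big).$$
This function is semiconvex. For small $r$, the set $\partial\phi(a_l)$ is the closed ball of radius $M$ around $\nabla\phi_j(a_l)$. Let $Y=X$. Let $U=\nabla\phi_j(X)+V$ if $X\in\{a_1,\dots,a_n\}$, and $U=\nabla\phi(X)$ otherwise. Away from the $a_l$, the added gradients are uniformly bounded and tend to zero pointwise as $r\to0$. Let $r\to0$ and then $j\to\infty$. ∎

**Lemma 6.3** (Normal form near the key frames). *Every admissible process is a limit in $L^2(\mathbb P;H^2)$, on an extension of the probability space, of processes $X$ that satisfy (A1) and the following. For some $\tau>0$, the $4\tau$-neighbourhoods of the distinct points among $0,1,\bar t_1,\dots,\bar t_I$ are disjoint, and:*

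1. *$(X_t,X_{t'})$ is optimal whenever $t,t'\in[0,1]$ are within $3\tau$ of the same $\bar t_i$;*
2. *at each $\alpha=\bar t_i\pm2\tau\in[0,1]$, the variable $X_\alpha$ is bounded, and $X_{\alpha+s}=X_\alpha+sg_\alpha(X_\alpha)$ for $|s|\le\tau$, with a Lipschitz gradient field $g_\alpha$.*

*Proof.* We modify the process near one time $\bar t=\bar t_i$. If $\bar t=1$, reverse time first. Lemma 6.2 and gluing provide $(Y,U)$ close to $(X_{\bar t},\dot X_{\bar t})$ in $L^2$, with $U\in\partial\phi(Y)$. If $\bar t$ is interior, then $\phi\in C_c^\infty$ by (A3). Adding $Y-X_{\bar t}$ and $U-\dot X_{\bar t}$, multiplied by fixed smooth functions, makes $(Y,U)$ the position and velocity at $\bar t$. By (2.6) we may then assume
$$X_{\bar t+s}=Y+sU\qquad\text{for }|s|\le3\tau,\ \bar t+s\in[0,1],$$
with $\tau$ as small as we like.

Let $\hat Y$ be the projection of $Y$ onto a large closed ball, and put $n=Y-\hat Y$. The variable $U$ is bounded and vanishes when $Y\notin\operatorname{supp}\phi$. So, for a large enough ball, $U\in\partial\phi(\hat Y)$, the point $G_s=\hat Y+sU$ stays in the ball, and $G_s=\hat Y$ where $n\ne0$.

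Subtract $\zeta(s)n$ from $X_{\bar t+s}$. Here $0\le\zeta\le1$ is smooth, supported in $|s|<4\tau$, equal to $0$ at $0$, and equal to $1$ for $\tau\le|s|\le3\tau$. This change tends to zero as the ball grows. We now have $X_{\bar t+s}=G_s+(1-\zeta(s))n$ for $|s|\le3\tau$.

For small $\tau$ we have $B(G_s,G_{s'})\ge0$. This follows from (2.3) if $\bar t$ is interior, and from (2.2) if $\bar t=0$, where $s,s'\ge0$. Since $n$ is an outer normal of the ball at $G_s$, we have $\langle n,G_s-\tilde G_s\rangle\ge0$. Thus $(n,G_s)$ is optimal. Bilinearity of $B$ proves the first assertion.

For the second, consider the Moreau envelope $\psi(y)=\min_z\{\phi(z)+|y-z|^2/(4\tau)\}$. For small $\tau$ the minimized function is strongly convex. Its minimizer $z(y)$ is characterized by $y-z\in2\tau\,\partial\phi(z)$ and is Lipschitz in $y$. Hence $\nabla\psi(y)=(y-z(y))/(2\tau)$ is Lipschitz, and $\nabla\psi(G_{2\tau})=U$. The time $\bar t-2\tau$ is treated in the same way with $-\phi$. ∎

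For the collapse, let $g$ be an $L$-Lipschitz gradient field, and let $0<\sigma\le1$ with $L\sigma\le\frac18$. Let $(x,q)$ be an optimal pair, where $x$ is bounded and $q$ takes finitely many values. Fix a smooth nondecreasing $\vartheta$ that vanishes for $s\le\sigma/3$ and equals $1$ for $s\ge2\sigma/3$. With $\theta=\vartheta^2$ and $\kappa=h^{3/5}$, define for $|s|\le\sigma$
$$\Gamma_s=x+sg(x)+\kappa s_+(q-x),\qquad P_s=q+sg(q),\qquad Z_s=(1-\theta(s))\Gamma_s+\theta(s)P_s .$$
The kink at $s=0$ opens gaps between the cells on which $q$ is constant. Its cost vanishes because $\kappa\ll h^{1/2}$. The gaps are wide enough because $\kappa\gg h^{2/3}$.

**Lemma 6.4** (Collapse). *For all sufficiently small $h$:*

1. *$(Z_s,Z_{s'})$ is optimal if $ss'\ge0$ and $|s-s'|\le2h$;*
2. *if $|s|<h$, some barycenter of the laws of $Z_{s\pm h}$ lies within $C\kappa h$ of the law of $Z_s$.*

*Proof.* Constants are independent of $h,s,s'$ and of the copy $(\tilde x,\tilde q)$. Write $u=\|x-\tilde x\|$ and $w=\|q-\tilde q\|$. By (2.1) and (2.2), $|B(F,G)|\le Cu^2$ for $F,G\in\{x,g(x)\}$. Since $\mathbb P(q\ne\tilde q)\le Cw^2$, the two expressions for $B$ give
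$$|B(F,G)|\le C\|F\|_\infty\|G\|_\infty w^2\qquad\text{if $F$ or $G$ is a function of $q$.}\tag{6.1}$$

*Assertion 1.* For $s,s'\le0$, use (2.3). Let $0\le s\le s'$. Since $B(x,q)\ge0$, we have $B(x,\Gamma_{s'})\ge\frac12(1-\kappa s'-Ls')u^2\ge0$. The variable $\Gamma_s$ is a convex combination of $x$ and $\Gamma_{s'}$, so
$$B(\Gamma_s,\Gamma_{s'})\ge0.\tag{6.2}$$
This settles the case $s'\le\sigma/3$.

Let $s'>\sigma/3$. Write $\theta'=\theta(s')$ and $\lambda'=1-\theta'$. Then
$$Z_{s'}=ax+cq+s'\lambda'g(x)+s'\theta'g(q),\qquad a=\lambda'(1-\kappa s'),\quad c=\theta'+\lambda'\kappa s'.$$
Here $\lambda'\le2a$ and $\max(\theta',\kappa\sigma/3)\le c\le1$. By (2.1), $\mathbb E\langle x-\tilde x,q-\tilde q\rangle\ge0$. Therefore
$$\|Z_{s'}-\tilde Z_{s'}\|\ge(a^2u^2+c^2w^2)^{1/2}-\tfrac14(au+cw),\qquad\text{so}\quad B(Z_{s'},Z_{s'})\ge\tfrac18(a^2u^2+c^2w^2).$$
Next,
$$Z_s-Z_{s'}=(\theta'-\theta(s))(\Gamma_s-P_s)-(s'-s)R,\qquad R=\lambda'(g(x)-\kappa x)+\lambda'\kappa q+\theta'g(q).$$
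We have $0\le\theta'-\theta(s)\le Ch\vartheta(s')\le Ch\sqrt c$. By (6.1) and (6.2),
$$B(\Gamma_s-P_s,Z_{s'})=\lambda'B(\Gamma_s,\Gamma_{s'})+\theta'B(\Gamma_s,P_{s'})-B(P_s,Z_{s'})\ge-Cw^2 .$$
Each of $R$ and $Z_{s'}$ is a combination of $x$ and $g(x)$ with coefficients $O(a)$, plus a function of $q$ of size $O(c)$. Hence $|B(R,Z_{s'})|\le C(a^2u^2+cw^2)$. Altogether,
$$B(Z_s,Z_{s'})\ge\big(\tfrac18-Ch\big)a^2u^2+\big(\tfrac18c^2-Ch\sqrt c\big)w^2 .$$
This is nonnegative for small $h$, because $c^{3/2}\ge(\sigma/3)^{3/2}h^{9/10}$.

*Assertion 2.* We have $Z_{s-h}=x+(s-h)g(x)$ and $Z_{s+h}=x+(s+h)g(x)+e$, with $\|e\|\le C\kappa h$. Choose the copy so that $(Z_{s-h},\tilde Z_{s+h})$ is optimal. By (2.1) and (2.3),
$$0\ge B(Z_{s-h},Z_{s+h})\ge\tfrac14u^2-2u\|e\| .$$
So $u\le C\kappa h$, and hence $\|\tilde Z_{s+h}-Z_{s+h}\|\le C\kappa h$. It follows that $\|Z_{s-h}-2Z_s+\tilde Z_{s+h}\|\le C\kappa h$, and (O1) applies. ∎

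**Theorem 6.5** (Convergence on the whole Wasserstein space). *Let $d\ge2$ and $\delta\ge0$, and let $\bar\mu_1,\dots,\bar\mu_I\in\mathcal P_2(\mathbb R^d)$ be arbitrary. In the sense of Definition 3.2:*

1. *$\mathbf F^{\delta,K}$ converges to $\mathcal G^\delta$ on $\mathcal P_2(\mathbb R^d)$;*
2. *if the key frames are absolutely continuous, $\mathbf F_G^{\delta,K}$ converges to $\mathcal G^\delta$ on the absolutely continuous measures.*

*Proof.* **(M1).** Take tuples of bounded energy, along a subsequence realizing the lower limit. By Lemma 3.3, their lifts are bounded in $L^2(\mathbb P;H^2)$ and hence tight in $C^1$. By Skorokhod's theorem, after a further extraction, we may assume $X^K\to X$ almost surely in $C^1$. Then also $X^K\rightharpoonup X$ weakly in $L^2(\mathbb P;H^2)$. The chain $(X_k)$ is a function of $X^K$, so it remains defined. By (2.5), $\mu^K_t$ tends narrowly to the law of $X_t$. By Lemma 3.3, $\mathbb EJ^\delta[X]$ is at most the limit of the energies. It remains to check (A2) and (A3).

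Let $\bar t=\bar t_i<1$; for $\bar t=1$, use backward differences. Put $k=K\bar t$ and
$$Y^K=X_k,\qquad V^K=K(X_{k+1}-X_k),\qquad b^K=\mathbb E[V^K\mid Y^K=\cdot\,].$$
Then $(Y^K,V^K)\to(X_{\bar t},\dot X_{\bar t})$ almost surely, and $V^K$ is bounded in $L^2$. All $Y^K$ have law $\bar\mu_i$. Approximation by bounded continuous functions therefore shows that $f(Y^K)\to f(X_{\bar t})$ in $L^2$ for every $f\in L^2(\bar\mu_i)$. For $f\perp T_{\bar\mu_i}$, (O2) gives
$$\mathbb E\langle f(X_{\bar t}),\dot X_{\bar t}\rangle=\lim\mathbb E\langle f(Y^K),V^K\rangle=0,$$
which is (A2).

If $\bar t$ is interior, the Markov property gives $b^K(Y^K)=\mathbb E[V^K\mid X_{k-1},X_k]$. Conditional expectations are orthogonal projections, so
$$\|V^K-b^K(Y^K)\|^2\le\|V^K-K(X_k-X_{k-1})\|^2\le h\,\mathbf L^K\to0 .$$
At an atom $a$, the vectors $b^K(a)$ are bounded, and $1_{\{Y^K=a\}}\to1_{\{X_{\bar t}=a\}}$ in $L^2$. Hence, on $\{X_{\bar t}=a\}$, the velocity $\dot X_{\bar t}$ almost surely equals a fixed limit point of $b^K(a)$. This is (A3).

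**(M2).** By a diagonal argument, it suffices to treat a process $X$ as in Lemma 6.3 and to allow an arbitrarily small error in energy and distance. Within $2\tau$ of the key frame times we keep $X$. Let $[\alpha,\beta]$ be one of the remaining intervals. If $\alpha=0$ or $\beta=1$, omit all steps that concern that endpoint.

Fix $\sigma\le\tau$ small enough for Lemma 6.4 to apply to $g_\alpha$ and $-g_\beta$. The paths $p$ of $X$ satisfy
$$p(\alpha+s)=p(\alpha)+sg_\alpha(p(\alpha)),\qquad p(\beta-s)=p(\beta)-sg_\beta(p(\beta))\qquad(0\le s\le\sigma).\tag{6.3}$$
Approximate $X$ to within $\varepsilon$ in $L^2(\mathbb P;H^2(\alpha,\beta))$ by a process $P$ with finitely many paths $p_j$, all satisfying (6.3).

We may assume that these paths never meet. First perturb them, keeping (6.3), so that their initial points are distinct and their final points are distinct. They are then distinct on both end intervals, since the maps in (6.3) are injective. Next add $\zeta(t)z_j$ to $p_j$, where $\zeta$ is smooth, vanishes on the end intervals and is positive elsewhere. Two paths can meet only if $z_j-z_l$ lies on the $C^1$ curve $(p_l-p_j)/\zeta$. This curve is a null set because $d\ge2$, so small generic $z_j$ suffice.

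The paths now have mutual distance at least some $r>0$. For $|t-t'|\le2h$ and small $h$,
$$B(P_t,P_{t'})=B(P_{t'},P_{t'})+B(P_t-P_{t'},P_{t'})\ge\big(\tfrac12r^2-Ch\big)\,\mathbb P(P\ne\tilde P)\ge0.\tag{6.4}$$

Let $q=P_\alpha$, and let $x$ have the law of $X_\alpha$ and be optimally coupled to $q$. Then $\|x-q\|\le C\varepsilon$. For $0\le s\le\sigma$, replace $P_{\alpha+s}$ by the variable $Z_s$ of Lemma 6.4, with $g=g_\alpha$. The difference is
$$(1-\theta(s))\big((1-\kappa s)(x-q)+s(g(x)-g(q))\big).$$
Its norm in $L^2(\mathbb P;H^2(0,\sigma))$ is at most $C\varepsilon$, with $C$ independent of $h$ and $\varepsilon$. For $-\sigma\le s\le0$, the processes $Z_s$ and $X_{\alpha+s}$ have the same law. Proceed in the same way at $\beta$, with time reversed.

The marginals of these processes form a curve through the key frames, which we sample at the times $kh$. For small $h$, each triple of consecutive times is covered by Lemma 6.3(1), by (6.4), or by Lemma 6.4. Except in the situation of Lemma 6.4(2), the outer pair of the triple is optimal. By (O1) and (2.4), such triples together with $\delta\mathbf E^K$ contribute at most $\mathbb EJ^\delta[X]+C\varepsilon$. There are at most $4I$ exceptional triples, and each contributes
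$$O(K^3\kappa^2h^2)=O(h^{1/5}).$$
The tuple stays within $C(\varepsilon+h)$ of the marginals of $X$. This proves (M2) for $\mathbf F^{\delta,K}$.

If the key frames are absolutely continuous, replace all other entries by absolutely continuous measures within distance $h$, increasing $\mathbf D^K+\delta\mathbf E^K$ by at most $h$. Lemma 3.3 then gives (M2) for $\mathbf F_G^{\delta,K}$.

**(M3).** Any process with (A1) and zero velocity at the key frames is admissible, so $\mathcal G^\delta\not\equiv\infty$. By (M1) and (M2), the infima converge to $\min\mathcal G^\delta$. For a sequence whose energies tend to this value, the lifts in (M1) satisfy
$$\mathbb EJ^\delta[X^K]\to\mathbb EJ^\delta[X]=\min\mathcal G^\delta .$$
Both terms of $J^\delta$ are lower semicontinuous, so $\mathbb E\int|\ddot X^K|^2\to\mathbb E\int|\ddot X|^2$. The second moments at $\bar t_1$ and $\bar t_2$ converge by (2.5). In the Hilbert norm induced by (3.1), we thus have weak convergence and convergence of norms. Hence $X^K\to X$ strongly in $L^2(\mathbb P;H^2)$, and (2.5) gives uniform convergence in $\mathcal W$. ∎

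## 7 Examples

Whether splines through Gaussians remain Gaussian is left open in [9, Section 4.1]. For discrete splines the answer is negative. The data in the first example are a multivariate version of those in [7, Appendix A].

**Example 7.1** (Gaussian key frames, non-Gaussian splines). Let $d\ge2$. Prescribe $\mathcal N(0,\mathrm{Id})$, $\mathcal N(0,\frac12\mathrm{Id})$, $\mathcal N(0,\mathrm{Id})$ at times $0,\frac12,1$. Let $X_t=(1-t)Z_0+tZ_1$ with independent standard normal $Z_0,Z_1$. Its conditional mean velocities are multiples of the identity map, so it is admissible. Thus $\min\mathcal G^\delta\le2d\delta$.

On the other hand, $\min\mathcal H^\delta\ge\min\mathcal H^0>0$. Indeed, zero energy would force $A_t=(\mathrm{Id}+tS)A_0$, with $A_0$ orthogonal and $S$ symmetric. By (4.2), $\mathrm{Id}+tS$ is invertible for $t<1$, so $\mathrm{Id}+S$ is positive semidefinite. The last key frame then gives $S=0$, which contradicts the middle one. Hence, for small $\delta\ge0$ and all large $K$, no minimizer of $\mathbf F^{\delta,K}$ consists only of Gaussians.

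**Example 7.2** (Diagonal key frames, non-diagonal Gaussian splines). Let $d=2$, $\delta=0$ and $A_t=\operatorname{diag}\big(t-\frac12,\ \varepsilon(t-\frac12)^3\big)$. Prescribe $\mathcal N(0,A_tA_t^T)$ at $t=0,\frac13,\frac23,1$. Then $A\in\mathcal A_2$ and $J^0[A]=3\varepsilon^2$.

Along a diagonal tuple, the first standard deviation must pass through $\frac12,\frac16,\frac16,\frac12$. These values do not lie on a line. So, for large $K$, the energy of diagonal tuples is bounded below by a positive constant independent of $\varepsilon$. For small $\varepsilon$ and large $K$, the minimizers among Gaussians are therefore not diagonal.

**Example 7.3** (An atomic key frame). Let $d\ge2$, $\delta=0$, $|e|=1$ and $\nu=\frac12(\delta_e+\delta_{-e})$. Prescribe $\nu,\delta_0,\nu$ at times $0,\frac12,1$. The process $(2t-1)Y$ with $Y\sim\nu$ has zero P-spline energy, and its sampled marginals have $\mathbf F_G^K=0$.

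By (A3), however, an admissible process has a deterministic velocity $v$ at time $\frac12$. The least energy needed to reach $y$ at time $1$ is $24|y-v/2|^2$, and the first half interval is symmetric. Hence
$$\lim_{K\to\infty}\min\mathbf F^K=\min_v\,48\big(1+|v|^2/4\big)=48 .$$
So the limit problem differs from the P-spline problem. Moreover, the two discretizations of [9] can have different limits when singular measures are allowed. The limit of $\mathbf F_G^{\delta,K}$ on all of $\mathcal P_2(\mathbb R^d)$ is not determined here.
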